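# ON THE SPEED OF CONVERGENCE OF STATISTICAL SEARCH FOR TAME FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT :** The global minimization of a function $Q$ on the unit cube by noiseless comparisons is considered. Progress is measured by the volume $u_j$ of the set of points that are better than the basepoint after $j$ comparisons. The function is assumed to be tame, i.e. definable in some o-minimal structure. It may be multimodal and discontinuous. A single procedure, which knows only the dimension, is shown to achieve $j^m u_j\to0$ with probability one (WP1) for every $m$ and every tame $Q$. If $Q$ belongs to a known tame family with $p$ real parameters, a second procedure achieves $u_j\le 2^{-(1-o(1))j/p}$ WP1. Neither rate can be improved over these classes, even on the square and with exact function values. The results are asymptotic, their onset depends on $Q$, and only comparisons are counted, not arithmetic.

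**INTRODUCTION :** Devroye [1] restated random search in the domain of the function values, the q-domain. He proved convergence for arbitrary $Q$ whenever enough blind search is mixed into the procedure. His intended applications were multimodal, discontinuous and nondifferentiable functions. He also observed that blind search is slow, and that most functions have some structure that a better procedure could use. The question treated here is how much faster such functions can be minimized.

Blind search gives $u_j$ of order $1/j$. Pure adaptive search [2] converges geometrically, but presupposes that the sublevel sets can be sampled. The ranking method of Malherbe and Vayatis [3] is bounded by pure adaptive search, and attains its rate when the ordering of the points is known in advance. Optimistic tree searches [4,5] are nearly geometric when the near-optimality dimension is zero, and have polynomial guarantees otherwise. Other guarantees for comparison methods assume homogeneity [6], strong convexity [7] or regular level sets [8]. Tameness is a standard hypothesis in the analysis of descent methods [9], but there the conclusion is convergence to a critical point. No earlier result seems to give more than a fixed power of $j$ for the global minimization of all tame functions.

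Two rates are determined in this paper. If nothing is known except that $Q$ is tame, the rate is faster than every power of $j$ (Theorem 1). If the form of $Q$ is known up to $p$ real numbers, then asymptotically $p$ comparisons halve $u_j$, whatever the dimension and the singularities may be (Theorem 2). Both statements are best possible in the worst case (Theorem 3).

Several ideas are borrowed:

- the interleaving of programs, from Levin [10];
- the elimination of one coordinate at a time, from Collins [11];
- the use of an unknown level through a decision routine, from Megiddo [12];
- random polynomial perturbations, from the theory of prevalence [13];
- identification by finitely many measurements [14] and in the limit [15];
- the counting of answer sequences in lower bounds [16].

The trade of high-order smoothness for an arbitrarily small power of the cost recalls the theorem of Pila and Wilkie [17].

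**DESCRIPTION OF THE ALGORITHM :** Let $W=[0,1]^n$, and let $w_j$ be the basepoint after $j$ iterations. Define

(1) $\quad A(\lambda)=\{w\in W:Q(w)<\lambda\},\quad F(\lambda)=\operatorname{vol}A(\lambda),\quad u(w)=F(Q(w)),\quad u_j=u(w_j).$

As in [1], the minimum is $q_{min}=\sup\{\lambda:F(\lambda)=0\}$. Only the ordering of the points matters, so $Q$ is replaced by $Q/(1+|Q|)$ and assumed bounded.

An iteration asks one question of the form "is $Q(w')<Q(w)$?". A point is *submitted* when it is compared with the basepoint and replaces it if better. Points outside $W$ count as worse than all points of $W$.

A *tracker* is a program that issues an infinite sequence of requests, each a comparison or a submission. It may use a random *seed* that is drawn once, at the start. Apart from the seed it has a finite description, so the trackers of a given kind can be numbered $1,2,\dots$. Procedure I iterates the following choice:

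1°) With probability $1/2$, a uniform random point of $W$ is submitted.

2°) With probability $2^{-i-1}$, tracker $i$ makes its next request.

This is a search with a mixture in the sense of [1]. By 1°), $u_j\to0$ WP1 for every measurable $Q$. Its trackers are described in the proof of Theorem 1.

**DEFINITION OF TAMENESS :** An o-minimal structure is a collection of subsets of the spaces $R^d$, called *definable*. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $R$ must be finite unions of points and intervals. A function is *tame* if its graph is definable in some such structure.

The following standard facts [18] are used.

- First-order formulas preserve definability, and selections can be made definably.
- In a definable family of subsets of $R$ the number of components is bounded. Their length is therefore a definable function.
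- A definable function is $C^r$ off a nowhere dense definable set. In one variable it is piecewise monotone.
- Definable sets have finite decompositions into $C^1$ cells, and are null if and only if they are nowhere dense. The critical values of a definable $C^1$ map form a null set.

Distances are in the maximum norm, so that balls are cubes. Constants $C$ and $O(\cdot)$ may depend on $Q$, the seed and the tracker.

If $X$ ranges over a definable family of subsets of a fixed box, then

(2) $\quad$ enlarging or eroding $X$ by $\eta\le1$ changes its volume by $O(\eta)$.

Indeed, the operation can be performed one coordinate at a time, and on each line only a bounded number of endpoints move.

<u>Lemma 1</u>: Let $f(c,t)$ be bounded and definable, where $c$ is in an open box and $t>0$ is small. There is a nowhere dense set $Y$, definable from the same data, such that every $c^*\notin Y$ has a neighborhood on which $f(\cdot,t)$ is Lipschitz, with one constant for all small $t$.

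<u>Proof</u>: Let $X_{M,t}$ be the set where $f(\cdot,t)$ is not locally $C^1$ or has a partial derivative exceeding $M$ in absolute value. On lines parallel to an axis, $f(\cdot,t)$ has uniformly bounded variation. Hence $\operatorname{vol}X_{M,t}\le C/M$.

Let $Y_M$ be the set of $c$ whose distance to $X_{M,t}$ tends to zero with $t$. By (2) and Fatou's lemma, $\operatorname{vol}Y_M\le C/M$. Thus $Y=\bigcap_{M>0}Y_M$ is definable and null.

If $c^*\notin Y_M$, the distance from $c^*$ to $X_{M,t}$ is eventually monotone in $t$ and so stays away from zero. A fixed ball around $c^*$ then misses $X_{M,t}$ for all small $t$. ∎

If $f$ is integer-valued, the conclusion is that $f(\cdot,t)$ is constant on the neighborhood.

**STATE FUNCTIONS :** A sublevel set may be extremely thin, so that its position must be predicted before it can be hit. The functions introduced here single out finitely many points whose positions can be both measured and predicted.

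Let $Q$ be tame. If $\{Q\le q_{min}\}$ has positive volume, blind search gives $u_j=0$ eventually. Assume therefore that this set is null. Only finitely many level sets have positive volume. Hence $F$ is positive and continuous on an interval $I=(q_{min},\lambda_0)$, and $F(q_{min}+)=0$.

The seed consists of a uniform point $c^*$ of $(1,2)^n$ and of polynomials $P_1,\dots,P_{n-1}:R\to R$ and $P_n:R\to R^{n-1}$. Their coefficients are uniform on $[0,1]$, and all these variables are independent. The degrees $D_k$ are fixed in Lemma 3. The map

$$\Phi(x)=x-(1,\dots,1)-(P_n(x_n),0)$$

preserves volume, and $\Phi^{-1}(W)\subset[1,L-1]^n$ for a constant $L$. For $\lambda\in I$, $c=(c_0,\dots,c_{n-1})\in(1,2)^n$ and $0<t\le1$, define downwards in $k$:

(3) $\quad S_n=\{x\in[0,L]^n:\Phi(x)\in A(\lambda)\}$

(4) $\quad M_k(x)=\text{length}\{y:(x,y)\in S_{k+1}\},\qquad x\in[0,L]^k$

(5) $\quad S_k=\{x:M_k(x)>\tau_k(x)\},\qquad \tau_k(x)=t\,(c_k+P_k(x_k)),\qquad \tau_0=tc_0 .$

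These objects are definable in all their arguments. Note that $M_k$ depends on $c$ only through $c_{k+1},\dots,c_{n-1}$, and that $S_k\subset[1,L-1]^k$ for $k\ge1$.

<u>Lemma 2</u>: Let $P:R\to R^d$ be a random polynomial of degree $D\ge1$ as above, and let $X\subset R^d\times[0,L]$ be measurable. With $b=(D+1)(1+dD/2)$ and $0<s<1$,

(6) $\quad \text{Prob}\{\text{length}\{y:(P(y),y)\in X\}>s\}\le C s^{-b}(\operatorname{vol}X)^{D+1}.$

<u>Proof</u>: Call $(y_0,\dots,y_D)$ separated if its mutual distances are at least $s/(4D)$. A set of length greater than $s$ contains separated tuples of total measure at least $(s/2)^{D+1}$. For a fixed separated tuple, Vandermonde's formula bounds the density of $(P(y_0),\dots,P(y_D))$ by $(4D/s)^{dD(D+1)/2}$. Apply Fubini's theorem and Markov's inequality. ∎

<u>Lemma 3</u>: The degrees and a number $\mu\in(0,1)$ can be chosen, depending only on $n$, so that WP1 the following holds for all small $\eta$ and all $k$. If two values of $(F(\lambda),x,c,t)$ are within $\eta$ of each other and both have $t\ge\eta^\mu$, then the corresponding values of $M_k$ differ by at most $\eta^\mu$.

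<u>Proof</u>: For $n=1$, $M_0=F$. Let $n\ge2$, and let $\eta$ run through the powers of $1/2$. Cover the range of the at most $2n$ relevant arguments by $O(\eta^{-2n})$ cubes of side $3\eta$, so that every set of diameter $2\eta$ lies in one cube. By the Borel–Cantelli lemma it suffices to find exponents $\mu_k$ with the following property. On the part of each cube where $t\ge\eta^{\mu_k}$, the oscillation of $M_k$ exceeds $\eta^{\mu_k}$ with conditional probability $O(\eta^{2n+1})$.

Take first $k=n-1$. By (2), the union and the intersection of the translated sets $A(\lambda)$ that correspond to one cube differ in volume by $O(\eta)$. Hence membership of $(x,y)$ in $S_n$ is constant over the cube unless $(P_n(y),y)$ lies in a set of volume $O(\eta)$. Apply (6) with $D_n=2n+1$, $s=\eta^{\mu_{n-1}}$ and $\mu_{n-1}=1/b$.

Suppose the statement holds for $M_k$, and condition on $P_{k+1},\dots,P_n$. Take $\mu_{k-1}\le\mu_k/2$, and fix a point $\zeta$ of the cube with $t\ge\eta^{\mu_{k-1}}$. The sign of $M_k-\tau_k$ at a given $y$ is constant over the relevant part of the cube, unless $(P_k(y),y)$ lies in

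$$X=\{(a,y):|t(c_k+a)-M_k(\zeta,y)|\le C\eta^{\mu_k}\}.$$

This set has volume $O(\eta^{\mu_k/2})$. Choose $D_k$ with $(D_k+1)\mu_k/2\ge2n+2$, then choose $\mu_{k-1}\le1/b$, and apply (6). Finally put $\mu=\min_k\mu_k$. ∎

Fix polynomials for which Lemma 3 holds. In particular, the $M_k$ are continuous. Integration of (4) gives, for $1\le k<n$,

$$t\operatorname{vol}S_k\le\operatorname{vol}S_{k+1}\le L\operatorname{vol}S_k+O(t).$$

Since $\operatorname{vol}S_1=M_0$ and $\operatorname{vol}S_n=F(\lambda)$, it follows that $M_0\to0$ as $\lambda\downarrow q_{min}$. For fixed $\lambda\in I$, on the other hand, $S_n$ contains a cube, so $M_0>\tau_0$ when $t$ is small. Thus the equation $M_0=\tau_0$ has a solution $\lambda\in I$ for all small $t$, and

(7) $\quad F(\lambda)=O(t).$

A tree $T(c,t)$ is now defined.

- Its root is the smallest such $\lambda$.
- A node of depth $k$ is a pair $(\lambda,x)$ with $x\in R^k$.
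- For $k<n-1$, its children are the $(\lambda,x,y)$ with $M_{k+1}(x,y)=\tau_{k+1}(x,y)$.
- For $k=n-1$, its children are given by the boundary points of $\{y:(x,y)\in S_n\}$.

An interval of children would make $M_k$ discontinuous in $c_{k+1}$. The number of children is therefore finite, and hence bounded. Membership in $S_{k+1}$ is constant between consecutive children. Nodes are named by their position in the tree, with siblings in increasing order, and $z_v(c,t)$ denotes the last coordinate of node $v$.

Apply Lemma 1 to the $z_v$, to the numbers of children, to the memberships between children, and to the indicator that $M_0=\tau_0$ has only one solution. For given $t,c_1,\dots,c_{n-1}$, this indicator equals one for all but finitely many $c_0$. WP1 the point $c^*$ avoids the exceptional sets, as well as those of countably many further functions used below.

There is thus a neighborhood $U$ of $c^*$ with the following properties for $c\in U$ and small $t$. The root is the only solution, the shape of the tree and the memberships are constant, and the $z_v$ are uniformly Lipschitz in $c$.

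<u>Lemma 4</u>: Let $\beta=(\mu/2)^{n+1}$, let $t$ be small and let $\eta\le t^{1/\beta}$. Suppose $|c-c^*|\le\eta$, and let $\lambda$ be the root of $T(c,t)$. Let $x$ be within $\eta$ of the coordinates of a node $v$ of depth $k<n$ in $T(c^*,t)$. Then $(\lambda,x)$ is the node $v$ of a tree $T(c',t)$ with

(8) $\quad |c'-c^*|\le\eta^\beta,\qquad c'_i=c_i\ \text{ for } i>k.$

<u>Proof</u>: Move along the segment from the coordinates of $v$ in $T(c,t)$ to $x$. Its length is $O(\eta)$. At each point define $c'_k,c'_{k-1},\dots,c'_0$, in this order, by the equations $M_i=\tau_i$, keeping $\lambda$ fixed.

By Lemma 3, a displacement $d$ of the earlier arguments changes the next $c'_i$ by $O(d^\mu/t)\le d^{\mu/2}$. After at most $n$ steps this gives (8), and $c'$ is continuous along the segment.

By construction the moving point is a node of $T(c',t)$. The nodes are finitely many, distinct and continuous in $c'\in U$. The moving point is therefore the node $v$ throughout. ∎

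Consequently, for the parameters $(\lambda,c)$, the fiber of $S_{k+1}$ over $x$ has the same pattern as the fiber at $v$. Its children are displaced by $O(\eta^\beta)$.

**RANDOM SEARCH AS A CONTINUATION ALGORITHM :**

<u>Theorem 1</u>: Procedure I depends only on $n$. For every tame $Q$ on $W$,

(9) $\quad j^m u_j\to0\ $ WP1 as $j\to\infty\quad$ (for every $m$).

<u>Proof</u>: A tracker is constructed that follows $T(c^*,t)$ as $t$ decreases. Write $z_v=z_v(c^*,t)$. All statements are for small $t$.

1°) *Pruning.* The gap between two consecutive siblings is a definable function of $t$. Either it is *wide*, i.e. at least $t^K$ for some $K$, or it is *narrow*, i.e. eventually below every power of $t$. Fix an integer $K\ge1/\beta$ that serves for all wide gaps. Put

$$\gamma=\lceil2/\beta\rceil,\qquad \eta_k=t^{(K+1)\gamma^{n-k}},\qquad \delta=t^{K'},\qquad \kappa=\delta^{1/2},$$

where the integer $K'$ is so large that

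(10) $\quad \kappa^{\beta/\gamma^n}\le t\,\eta_0 .$

Apply Lemma 1 to the indicators of the relevant inequalities. After shrinking $U$, wide gaps are at least $t^K$ and narrow gaps are below $\delta$ throughout $U$.

A *cluster* is a maximal run of siblings joined by narrow gaps. Keep a cluster if membership in $S_{k+1}$ differs on its two sides, and represent it by its first member $v$. Put $\sigma_v=1$ if the inside is on the left, and $\sigma_v=-1$ otherwise. Delete all other children with their descendants. At each remaining node, for every $c\in U$,

(11) $\quad M_k=\sum_{\text{remaining children }v}\sigma_v z_v(c,t)+O(\delta).$

Since $M_k=\tau_k\ge t$ at a node, every remaining node of depth less than $n$ has remaining children. Only the pruned tree is used below.

2°) *Evaluation.* Suppose that predictions $h_v$ with $|h_v-z_v|\le\eta_0$ are available. A node of depth $k\ge1$ receives the window $J_v=[h_v-\eta_k,h_v+\eta_k]$.

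A *test* is any rule that accepts or rejects points of $R^n$. Given a test, estimates $\hat M_v(x)$ are defined from the leaves upwards. Here $x$ lies in the product of the windows along the path to $v$. For each child $v'$ of $v$, bisect $J_{v'}$ to length $\delta$, with the orientation $\sigma_{v'}$, and call the result $\hat y_{v'}$. In this bisection $y$ is treated as inside

- if the test accepts $\Phi(x,y)$, when $v'$ is a leaf;
- if $\hat M_{v'}(x,y)>\tau_{k+1}(x,y)$, with $c=c^*$, when $v'$ has depth $k+1<n$.

Put $\hat M_v(x)=\sum\sigma_{v'}\hat y_{v'}$. The estimate at the root uses $O(\log^n(1/t))$ tests.

3°) *One-sided bounds.* Let $c^\pm=c^*\pm\kappa(1,\dots,1)$. Let $c$ satisfy $|c-c^*|\le\eta_0$ and agree with $c^+$ in the coordinates $1,\dots,n-1$, and let $\lambda$ be its root. Suppose that the test accepts every point of $A(\lambda)$. It is claimed that every point of $S_{k+1}(\lambda,c)$ met in a bisection is treated as inside, and that

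(12) $\quad \hat M_v(x)\ge M_k(\lambda,x,c)-O(\delta).$

The first assertion is the hypothesis when $k+1=n$. Assume it for $k+1$, and apply Lemma 4 with $\eta=2\eta_k$. The children over $x$ are displaced by $O(\eta_k^\beta)=o(\eta_{k+1})$, and $\eta_{k+1}=o(t^K)$. Each window therefore contains its own cluster and no other child.

Every point of the window on the inner side of this cluster is treated as inside. The bisection thus cannot end more than $O(\delta)$ on the inner side, whatever the other answers are. With (11), this gives (12). Since $t\kappa/\delta\to\infty$, (12) implies the first assertion for $S_k$, and the induction is complete.

Symmetrically, let $c$ agree with $c^-$ instead, and let the test accept only points of $A(\lambda)$. Then only points of $S_{k+1}(\lambda,c)$ are treated as inside, and $\hat M_v(x)\le M_k(\lambda,x,c)+O(\delta)$.

4°) *Correction.* The level of the root is unknown, but membership in its sublevel set can be decided approximately. For $w\in W$, compute the root estimate with the test that accepts $w'$ when $Q(w')<Q(w)$. Let the test $\mathcal T$ accept $w$ if this estimate is at most $tc_0^*$.

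Let $\lambda^\pm$ be the roots for $c^\pm$. If $Q(w)\ge\lambda^+$, then by (12) the estimate is at least $t(c_0^*+\kappa)-O(\delta)$, and $w$ is rejected. If $Q(w)<\lambda^-$, the symmetric bound shows that $w$ is accepted. Hence

(13) $\quad A(\lambda^-)\subset\{w:\mathcal T\text{ accepts }w\}\subset A(\lambda^+).$

Now use $\mathcal T$ to perform the bisections at the root. Perform them next at the computed positions of its children, and so on downwards. Call the results $\hat z_v$.

Replace the coordinate $c_0^+$ of $c^+$ by $M_0(\lambda^-,c^+)/t$. The resulting vector has root $\lambda^-$, and by Lemma 3 it is within $\kappa+(2\kappa)^\mu/t\le\kappa^\beta$ of $c^*$. Treat the pair $(\lambda^+,c^-)$ in the same way. By (13), step 3°) applies to these two vectors. Each $\hat z_v$ therefore lies, up to $O(\delta)$, between the two corresponding positions of its cluster.

Put $e_0=\kappa^\beta$ and $e_{k+1}=e_k^{1/\gamma}$. If the errors through depth $k$ are at most $e_k$, Lemma 4 bounds those at depth $k+1$ by $O(e_k^\beta)+O(\delta)\le e_{k+1}$. By (10),

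(14) $\quad |\hat z_v-z_v|\le t\,\eta_0\quad$ for all $v$.

Finally choose a leaf. Submit $\Phi(x,y)$, where $x$ consists of the computed coordinates of its ancestors and $y$ is the inner endpoint of its window. By Lemma 4 with $c=c^*$, and by (7), this point has $u=O(t)$. The whole correction takes $O(\log^{2n}(1/t))$ requests.

5°) *Prediction.* Fix a positive integer $m$, and let step $i$ of the tracker use $t=i^{-m}$. The function $g(i)=z_v(c^*,i^{-m})$ of the real variable $i$ is bounded and definable. Its derivative is eventually monotone and of constant sign, so

$$i\,|g'(i)|\le2\,|g(2i)-g(i/2)|.$$

Thus $ig'(i)$ is again bounded and definable. Repeating the argument gives $g^{(r)}(i)=O(i^{-r})$ for every $r$. Take $r>m(K+1)\gamma^n$, and predict

(15) $\quad h_v(i)=\sum_{l=1}^{r}(-1)^{l+1}\binom rl\hat z_v(i-l).$

The $r$-th difference of $g$ is $O(i^{-r})$. By (14), the error of (15) is $O(i^{-r})+O(t\eta_0)$, which is at most $\eta_0$ for large $i$. Correction and prediction can thus be alternated forever, once the tracker is started at a large $i_0$ with $r$ rational vectors that satisfy (14).

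6°) *Counting.* The description of a tracker consists of a signed tree, the integers $K,K',m,r,i_0$ and the starting vectors. Procedure I runs all descriptions of this kind. A wrong description only wastes its own requests.

WP1, every tracker receives a fixed positive fraction of the iterations. The one just constructed has therefore completed at least a constant times $j/\log^{2n}j$ steps by iteration $j$. This gives $u_j=O(j^{-m}\log^{2nm}j)$. Since $m$ is arbitrary, (9) follows. ∎

**SEARCH IN A KNOWN FAMILY :** Suppose now that the designer knows the form of $Q$, but not its coefficients.

<u>Theorem 2</u>: Let $p\ge1$ and $\Theta\subset R^p$, and let $(\theta,w)\mapsto Q_\theta(w)$ be tame on $\Theta\times W$. There is a comparison procedure, depending on the family but not on $\theta$, such that for every $\theta\in\Theta$

(16) $\quad \limsup_{j\to\infty}\ j^{-1}\log_2u_j\le-1/p\quad$ WP1.

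The same procedure gives $u_j\to0$ WP1 for every measurable $Q$.

<u>Proof</u>: Call a set *explicit* if it is defined from $+,\times,<$ and the graph of the family, without further real constants. There are countably many explicit sets. Cell decompositions and selections for explicit sets can be taken explicit [18].

Let $\theta^*$ be the true parameter. Take an explicit cell of least dimension that contains it, and project this cell bijectively onto an open set. It may thus be assumed that $\Theta$ is open in $R^d$, where $d\le p$, and that $\theta^*$ is *generic*: it lies in no nowhere dense explicit set. An explicit property of $\theta^*$ then holds on a neighborhood. If $d=0$, step 1°) is unnecessary.

1°) *At most $p$ numbers determine the ordering.* Put

$$R_\theta=\{(w',w)\in W^2:Q_\theta(w')<Q_\theta(w)\},\qquad E=\{(\theta,\zeta):\zeta\in R_\theta\}.$$

Outside a set of codimension two, the boundary of $E$ is a $C^1$ hypersurface. Let $H$ be the part of this hypersurface across which membership in $E$ changes.

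Suppose that near a point $(\theta^*,\zeta)$, $H$ is the graph of one coordinate $\zeta_i$ over $\theta$ and the other coordinates, and that these other coordinates are rational. Holding them fixed gives an explicit $C^1$ function $\zeta_i=f(\theta)$, called a *gauge*. The number $f(\theta^*)$ can be found by bisection of a rational interval, at one comparison per binary digit.

Choose gauges $f_1,\dots,f_e$ whose gradients at $\theta^*$ form a basis of the span of all gauge gradients. Then $e\le p$. Complete $s=(f_1,\dots,f_e)$ by some coordinates of $\theta$ to an explicit chart $(s,r)$ near $\theta^*$. Every gauge has $\partial f/\partial r=0$ at $\theta^*$.

At every point of $H$ over $\theta^*$, the normal has zero $r$-component. To see this, note that $\theta^*$ is generic, and so is not a critical value of the projection of $H$. Hence $H$ is locally the graph of some $\zeta_i$. A nonzero $r$-derivative of this graph would persist at nearby rational values of the other coordinates, which is impossible for a gauge.

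By genericity, the normals have zero $r$-component over a rational box around $\theta^*$. By Sard's theorem, almost every line in an $r$-direction over this box misses $H$. Almost every such line also misses the set of codimension two, and meets the rest of the boundary in finitely many points. The indicator of $E$ is therefore almost everywhere independent of $r$.

Consider the explicit set of $(s,r)$ for which $R_{(s,r)}$ and $R_{(s,r')}$ differ by a null set for almost all $r'$. It has full measure in the box, so it contains $\theta^*=(s^*,r^*)$. The exceptional $r'$ are nowhere dense, and a rational $r_0$ can be chosen outside them. By Fubini's theorem, $Q_{\theta^*}$ and $Q_{(s^*,r_0)}$ have the same function $u$ almost everywhere.

2°) *A good point depends on these numbers in a Lipschitz way.* For $Q_{(s,r_0)}$ and small $\rho$, let $\lambda(s,\rho)$ be the supremum of the $\lambda$ for which $A(\lambda)$ contains no open ball of radius $2\rho$. By (2) and monotone convergence, $F(\lambda(s,\rho))=O(\rho)$.

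Every higher sublevel set contains such a ball. Passing to a limit of their centers shows that $\{Q\le\lambda(s,\rho)\}$ contains one too. Select its center $z(s,\rho)$ explicitly. Every point of this ball has $u=O(\rho)$.

The point $s^*$ is generic. By Lemma 1, $z(\cdot,\rho)$ is Lipschitz near $s^*$, with an integer constant $C_1$ that does not depend on small $\rho$.

The seed is a uniform point $V$ of $(-1,1)^n$. In round $l$ the tracker continues its $e$ bisections until it has an estimate $\hat s$ with $|\hat s-s^*|\le2^{-l^2}$. It then submits

$$z(\hat s,\rho)+\rho V,\qquad \rho=C_12^{-l^2},$$

or the center of $W$ if this expression is undefined. For large $l$ the submitted point lies in the ball around $z(s^*,\rho)$, and WP1 it avoids the exceptional null set of 1°). Hence

(17) $\quad u(\text{$l$-th submitted point})=O(2^{-l^2}).$

There are countably many trackers of this kind. Right or wrong, each completes round $l$ within $pl^2+l$ requests.

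3°) *Blind search selects the tracker.* A fixed mixture would lose a constant factor in the exponent. This is avoided by using the fact that $u(w)$ can be tested by blind sampling.

List the trackers so that each occurs infinitely often. The procedure holds a position $k$ in the list, initially $1$. With $\alpha_j=j^{-1/2}/3$, iteration $j$ is

- a blind submission, with probability $\alpha_j$;
- an audit step, with probability $\alpha_j$;
- the next request of the tracker at position $k$, otherwise.

The audit treats $l=k,k+1,\dots$ in turn. It compares the $l$-th submitted point with $2^{l^2-l}$ fresh uniform points, one per audit step, and waits if that point is not yet available. If a fresh point is better, $k$ increases by one and the next tracker is started.

Condition on $V$. A tracker whose $l$-th point has $u\ge2^{-l^2+l}$ for infinitely many $l$ is dismissed WP1. By (17), the correct tracker at a late position $k$ is dismissed with probability $\sum_{l\ge k}O(2^{-l})\le1/2$.

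Thus WP1 the position eventually stays fixed, at a tracker with $u<2^{-l^2+l}$ for all large $l$. This tracker receives $(1-o(1))j$ of the first $j$ iterations, which proves (16). The last assertion follows from $\sum\alpha_j=\infty$, the condition of [1]. ∎

<u>Corollary</u>: Fix an o-minimal structure generated by countably many functions. One comparison procedure converges geometrically WP1 for every $Q$ definable in it, with arbitrary real constants and with an exponent that depends on $Q$.

Indeed, every such $Q$ belongs to one of countably many families. It suffices to give the procedure of each family a fixed positive share of the iterations.

**LOWER BOUNDS :** In this section $n=2$. An arbitrary randomized procedure is allowed. In each iteration it may compare two points or measure $Q$ exactly at one point, and $w_j$ may be any point examined so far.

<u>Theorem 3</u>: (a) For every procedure, and every sequence $\varepsilon_j$ with $j^m\varepsilon_j\to0$ for all $m$, there is a tame $Q$ such that WP1 $u_j\ge\varepsilon_j$ infinitely often.

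(b) For every $p\ge1$ there is a tame family with $p$ parameters such that, for every procedure and almost every $\theta$, WP1

(18) $\quad u_j\ge2^{-j/p}j^{-3p-7}\quad$ for all large $j$.

<u>Proof</u>: For a function $\varphi$ with $0.4<\varphi<0.6$, define

(19) $\quad Q^\varphi(x,y)=x\ $ if $x>0$ and $|y-\varphi(x)|<e^{-1/x}$, $\qquad Q^\varphi(x,y)=2\ $ otherwise.

The first region is called the valley. A point of the valley with abscissa $x$ has

$$u=2\int_0^xe^{-1/s}ds\ge x^2e^{-1/x}/e.$$

A point outside the valley has $u$ equal to the area of the valley. Each iteration involves at most two points and has at most two possible answers.

Condition on the randomness of the procedure. Given $j$, $b_0$ and $h$, put $b_i=b_0-ih$. In the *censored run*, a point examined at iteration $i$ with abscissa below $b_i$ is declared to be outside the valley. A *slip* occurs if it is in fact inside. If there is no slip in $j$ iterations, the censored run coincides with the true run, and

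(20) $\quad u_j\ge b_j^2e^{-1/b_j}/e.$

The points of iteration $i$ of the censored run depend on $\varphi$ only through its restriction to $[b_{i-1},1]$. A censored abscissa is at distance more than $h$ from this interval.

(a) Fix $\varphi_0\in C^\infty[0,1]$ with values in $(0.4,0.6)$, and an integer $k\ge1$. For small $b_0$ put

$$\varrho=e^{-1/b_0},\qquad h=\varrho^{1/(4k)},\qquad j=\lfloor h^{-1/2}\rfloor .$$

Let $B$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and zero outside $(-1,1)$. With independent $\xi_l$ uniform on $[0,1]$, take

$$\varphi(x)=\varphi_0(x)+\varrho^{1/2}\sum_l\xi_l\,B(2x/h-l).$$

The perturbation has $C^k$ norm $O(\varrho^{1/4})$. At a censored abscissa some bump equals $1$, and the support of this bump misses $[b_{i-1},1]$. Its coefficient is independent of the past, so the probability of a slip there is at most $2\varrho^{1/2}$.

With probability $1-O(j\varrho^{1/2})\to1$ as $b_0\to0$, there is no slip. Then $b_j\ge b_0/2$, and (20) gives $u_j\ge\varrho^3\ge j^{-25k}\ge\varepsilon_j$.

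Given $N$, there is thus a realization $\varphi$, arbitrarily close to $\varphi_0$ in $C^k$, such that

(21) $\quad \text{Prob}\{u_j\ge\varepsilon_j\}>1-2^{-N}\quad$ for some $j\ge N$.

For fixed internal randomness only finitely many points can be examined in $j$ iterations, and each $\varphi(x)$ has a continuous law. The realization can therefore be chosen so that WP1 no examined point lies on the edge of the valley. By dominated convergence, (21) then persists on a neighborhood of $\varphi$.

Hence (21) holds on a dense open set of the admissible $\varphi\in C^\infty[0,1]$. Two published results are now used.

- The $\varphi\in C^\infty[0,1]$ that generate an o-minimal structure form a residual set (Le Gal [19]).
- Every o-minimal structure remains o-minimal when the exponential function is added (Speissegger [20]).

By Baire's theorem some $\varphi$ makes $Q^\varphi$ tame and satisfies (21) for all $N$. The Borel–Cantelli lemma proves (a).

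(b) Fix distinct points $a_1,\dots,a_p$ in $[\frac12,1]$. Let $\varphi$ be a polynomial of degree less than $p$, with parameters $\theta_l=\varphi(a_l)$. Let $\theta$ be uniform on a cube centered at $(\frac12,\dots,\frac12)$, so small that $0.4<\varphi<0.6$. This family is tame by Wilkie's theorem [21]. Put $h=j^{-3}$, and define $b_0$ by

$$e^{-1/b_0}=2^{-j/p}j^{-3p-4}.$$

Before iteration $i$, classify $\theta$ by the answers so far and by the position (above, in or below the valley) of each uncensored point so far. The classes are convex polytopes. There are $O(2^jj^p)$ of them, because each answer sequence determines at most $4j$ hyperplanes. The classes of volume less than $2^{-j}j^{-p-3}$ thus have total probability $O(j^{-3})$.

Let $\mathcal K$ be the closure of one of the other classes, and let $x$ be a censored abscissa of iteration $i$. All constraints that define $\mathcal K$ are bounds on $\varphi$ at abscissae at least $x+h$. Let $\omega$ be the length of the range of $\varphi(x)$ over $\mathcal K$, and let $\varphi^0$ be a vertex that maximizes $\varphi(x)$.

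By linear programming duality, there are $p$ active constraints, at distinct abscissae $x_1,\dots,x_p$, such that on $\mathcal K$

$$\varphi^0(x)-\varphi(x)=\sum_l|\ell_l(x)|\,|\varphi^0(x_l)-\varphi(x_l)|.$$

Here the $\ell_l$ are the Lagrange polynomials of these abscissae. Since $|x-x_l|\ge h$ for all $l$, one has $|\ell_l(a)|\le h^{1-p}|\ell_l(x)|$ for every $a\in[0,1]$. Interpolation gives

$$|\varphi^0(a)-\varphi(a)|\le\omega h^{1-p}.$$

Therefore $\operatorname{vol}\mathcal K\le(2\omega h^{1-p})^p$, and so $\omega\ge\frac12\,2^{-j/p}j^{-3p-1}$.

A slab of width $2e^{-1/b_0}$ occupies at most a fraction $2pe^{-1/b_0}/\omega$ of a convex body of width $\omega$ in $R^p$. This fraction is $O(j^{-3})$. Summing over at most $2j$ points, the probability of any slip is $O(j^{-2})$, which is summable.

Finally, $b_0$ is of order $1/j$ and $b_0-b_j=j^{-2}$, so $1/b_j-1/b_0=O(1)$. Now (18) follows from (20), the Borel–Cantelli lemma and Fubini's theorem. ∎

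**EXAMPLES :** By [21], functions built from arithmetic operations, $\exp$, $\log$, maxima and case distinctions are tame. Terms such as $w\log w$ or $e^{-1/w}$ are allowed up to the boundary. The corollary gives one geometrically convergent procedure for all these functions.

The training loss of a fixed network with ReLU or sigmoid units, as a function of its weights in a cube, is a tame family. This holds for the squared, cross-entropy and 0–1 losses. In Theorem 2, $p$ may be taken as the number of real entries in the data, regardless of the number of weights.

If $F(q_{min}+\varepsilon)\ge C^{-1}\varepsilon^b$ for small $\varepsilon$, then $\max\{Q(w_j)-q_{min},0\}=O(u_j^{1/b})$. The rates then carry over to the function values. This is the case when $Q$ is Hölder continuous at a global minimizer.

<u>Remark</u>: The constant $1/p$ is optimal over all families with $p$ parameters. A particular family may allow a faster rate. The functions (19) are discontinuous, and no lower bound is claimed for continuous tame functions.

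**CONCLUSION :** The q-domain formulation of [1] permits rates of convergence to be stated without continuity, convexity or nondegeneracy. For tame functions with noiseless comparisons, the optimal guarantee is faster than every power of $j$. For a known tame family with $p$ parameters, the optimal worst-case rate is $2^{-j/p}$ to first order in the exponent. In both cases exact function values do not improve the guarantee.

The procedures establish what is possible and are not proposed for practical use. They enumerate trackers and use exact real arithmetic, and the procedure of Theorem 2 is not claimed to be computable for every family. No bound is given on the time at which the asymptotic rate sets in. Noisy measurements, and the best exponent for an individual family, remain to be studied.

**BIBLIOGRAPHY :**

[1] L.P. DEVROYE: "On the properties of convergence of statistical search", IEEE Conf. on Decision and Control, paper WA2.2, 1974

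[2] Z.B. ZABINSKY, R.L. SMITH: "Pure adaptive search in global optimization", Math. Programming, vol. 53, pp. 323-338, 1992

[3] C. MALHERBE, N. VAYATIS: "A ranking approach to global optimization", arXiv:1603.04381, 2016

[4] R. MUNOS: "Optimistic optimization of a deterministic function without the knowledge of its smoothness", Proc. NIPS, 2011

[5] P.L. BARTLETT, V. GABILLON, M. VALKO: "A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption", Proc. ALT, 2019

[6] A. AUGER, N. HANSEN: "Linear convergence on positively homogeneous functions of a comparison based step-size adaptive randomized search", arXiv:1310.8397, 2013

[7] K.G. JAMIESON, R.D. NOWAK, B. RECHT: "Query complexity of derivative-free optimization", arXiv:1209.2434, 2012

[8] K. SCHEINBERG, Z. XIONG: "Function-free optimization via comparison oracles", arXiv:2604.26867, 2026

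[9] H. ATTOUCH, J. BOLTE, B.F. SVAITER: "Convergence of descent methods for semi-algebraic and tame problems", Math. Programming, vol. 137, pp. 91-129, 2013

[10] L.A. LEVIN: "Universal sequential search problems", Problems of Information Transmission, vol. 9, pp. 265-266, 1973

[11] G.E. COLLINS: "Quantifier elimination for real closed fields by cylindrical algebraic decomposition", Lecture Notes in Computer Science, vol. 33, pp. 134-183, 1975

[12] N. MEGIDDO: "Applying parallel computation algorithms in the design of serial algorithms", J. ACM, vol. 30, pp. 852-865, 1983

[13] B.R. HUNT, V.Yu. KALOSHIN: "Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces", Nonlinearity, vol. 12, pp. 1263-1275, 1999

[14] E.D. SONTAG: "For differential equations with r parameters, 2r+1 experiments are enough for identification", J. Nonlinear Science, vol. 12, pp. 553-583, 2002

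[15] E.M. GOLD: "Language identification in the limit", Information and Control, vol. 10, pp. 447-474, 1967

[16] O. TEYTAUD, S. GELLY: "General lower bounds for evolutionary algorithms", Proc. PPSN IX, 2006

[17] J. PILA, A.J. WILKIE: "The rational points of a definable set", Duke Math. J., vol. 133, pp. 591-616, 2006

[18] L. VAN DEN DRIES: "Tame Topology and O-minimal Structures", Cambridge Univ. Press, 1998

[19] O. LE GAL: "A generic condition implying o-minimality for restricted $C^\infty$-functions", Ann. Fac. Sci. Toulouse Math., vol. 19, pp. 479-492, 2010

[20] P. SPEISSEGGER: "The Pfaffian closure of an o-minimal structure", J. Reine Angew. Math., vol. 508, pp. 189-211, 1999

[21] A.J. WILKIE: "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function", J. Amer. Math. Soc., vol. 9, pp. 1051-1094, 1996
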